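\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Optimal Partial Sphere Coverings by Unequal Caps\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How unequal must small caps be before they can cover more of a high-dimensional sphere than randomly placed caps do? We consider families of caps on the unit sphere in $\R^d$ whose total normalized area is one and whose individual areas tend to zero as $d\to\infty$. The size of a cap is the tangent of its angular radius. When the sizes may be chosen freely in an interval $[r,R]$, we show that the optimal covered proportion tends to $1-e^{-1}$ if and only if $R/r=o(\sqrt d)$. Beyond this threshold the optimum is a staircase: for each fixed $k$ and $d^{(k-1)/2}\ll R/r\ll d^{k/2}$, it tends to an explicit constant $v_k$, where $v_2\approx0.736$ and $v_3\approx0.788$. The same constants appear when the number of caps is restricted instead of the ratio of their sizes. In particular, $e^{O(d)}$ caps of vanishing, but otherwise arbitrary, areas cover at most $1-e^{-1}+o(1)$ of the sphere.
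\end{abstract}

\section{Introduction and Main Results}

This paper concerns the following version of the partial covering problem.

\begin{question}\label{Q:main}
Caps of total normalized area one are to be placed on $\Sp\subset\R^d$. Each covers a vanishing proportion of the sphere, but they need not be congruent. How different must their radii be, and how many caps are needed, before they can cover more than $1-e^{-1}$ of the sphere? How much can they cover then?
\end{question}

The problem for congruent balls goes back to Erd\H{o}s, Few and Rogers \cite{EFR}, whose upper bound in high dimensions is about $0.92334$. Independent uniformly placed caps cover about $1-e^{-1}$ of the sphere; see \cite{HK-DCG}, and \cite{HT} for the fluctuations. Hoehner and Kur \cite{HK} proved that this value is asymptotically optimal for $N$ congruent caps arranged in antipodal pairs, provided that $N\to\infty$ and $\ln N=o(\sqrt d)$. Their argument rests on \v{S}id\'ak's inequality. Mulgund \cite{Mul1,Mul2} has since found sharp Gaussian comparisons that need no symmetry. They concern a common threshold, and the comparison in \cite{Mul1} fails for unequal thresholds \cite[Remark 2.2]{Mul1}. On the sphere itself, Jin, Li, Tan and Wang \cite{JLTW} proved that the regular simplex is optimal for $3\le N\le d+1$ congruent caps.

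The advantage of unequal radii is a classical subject for packings and coverings of the plane \cite{FM}, and it has been studied in high dimensions for continuum percolation \cite{GM}. We know of no earlier treatment of Question~\ref{Q:main}. Some advantage must eventually appear, since by Vitali's covering theorem disjoint small caps can exhaust almost all of the sphere. We show that the advantage arrives in steps, one for each factor of $\sqrt d$ in the ratio of the radii.

Let $\sigma$ be the uniform probability measure on $\Sp$. For $u\in\Sp$ and $0<\theta<\pi/2$, the \emph{size} of the cap $C(u,\theta)=\{y\in\Sp:\langle y,u\rangle\ge\cos\theta\}$ is $\tan\theta$. As $d\to\infty$, the measure of a cap tends to zero exactly when its size is $o(\sqrt d)$; see \eqref{capmeasure}. For $\lambda>0$ and $0<r\le R$, put
\[
V_d(\lambda;r,R):=\sup\Big\{\sigma\Big(\bigcup_iC_i\Big):\ \sum_i\sigma(C_i)\le\lambda,\ \text{every $C_i$ has size in }[r,R]\Big\}.
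\]
The supremum is over finite families. No symmetry is assumed, and neither the number of caps nor the number of distinct sizes is restricted.

To describe the limits, let $\Psi(x,\ell):=xe^{-\ell/x}$, with $\Psi(0,\ell):=0$, and define
\begin{equation}\label{vk}
v_k(\lambda):=1-\min\Big\{x_k:\ x_0=1,\ x_b=\Psi(x_{b-1},\lambda_b),\ \lambda_b\ge0,\ \sum_{b=1}^k\lambda_b\le\lambda\Big\}.
\end{equation}
This is the yield of $k$ rounds of random covering if each round could be aimed perfectly at the set left uncovered by the earlier rounds. We have $1-e^{-\lambda}=v_1(\lambda)<v_2(\lambda)<\cdots$, and $v_k(\lambda)\to\min\{\lambda,1\}$; see Appendix~\ref{A:const}. Our main theorem reads as follows.

\begin{theorem}\label{T:main}
Fix $\lambda>0$ and an integer $k\ge1$. Let $0<r(d)\le R(d)$ with $R=o(\sqrt d)$.
\begin{enumerate}
\item[(a)] If $R/r=o(d^{k/2})$, then $\limsup_{d\to\infty}V_d(\lambda;r,R)\le v_k(\lambda)$.
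\item[(b)] If $k=1$, or if $d^{-(k-1)/2}R/r\to\infty$, then $\liminf_{d\to\infty}V_d(\lambda;r,R)\ge v_k(\lambda)$.
\end{enumerate}
\end{theorem}

For example, caps whose sizes range over a factor of $d^{0.49}$ do no better in the limit than congruent caps. A factor of $d^{0.51}$ raises the optimum at $\lambda=1$ from about $63.2\%$ to about $73.6\%$, and a factor of $d^{0.99}$ gives nothing more. The first threshold is exact in the following sense.

\begin{theorem}\label{T:iff}
Fix $\lambda>0$, and let $0<r(d)\le R(d)$ with $R=o(\sqrt d)$. Then $V_d(\lambda;r,R)\to1-e^{-\lambda}$ if and only if $R/r=o(\sqrt d)$.
\end{theorem}

To answer the part of Question~\ref{Q:main} about the number of caps, let $W_d(\lambda;N,p)$ be the supremum of the proportion covered by at most $N$ caps of total measure at most $\lambda$, each of measure at most $p<1/2$.

\begin{theorem}\label{T:N}
Fix $\lambda>0$ and an integer $k\ge1$. Let $N(d)\to\infty$ satisfy $N^{1/d}=O(d^{(k-1)/2})$. If $k\ge2$, assume also that $d^{-(k-2)/2}N^{1/d}\to\infty$. Then
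\[
\lim_{p\to0}\liminf_{d\to\infty}W_d(\lambda;N,p)=\lim_{p\to0}\limsup_{d\to\infty}W_d(\lambda;N,p)=v_k(\lambda).
\]
\end{theorem}

Thus superexponentially many small caps are necessary and sufficient to improve on the random configuration. If $\ln N\sim\alpha\,d\ln d$, where $\alpha>0$ and $2\alpha$ is not an integer, the limit is $v_k(\lambda)$ with $k=\lfloor2\alpha\rfloor+2$.

In \cite{HK}, Euler's number is interpreted as the reciprocal of the optimal uncovered proportion. In our setting it is the first term of a sequence. Let $a_{b+1}=e^{a_b-1}$, where $a_1>1$ is determined by $a_1\cdots a_{k-1}\ln a_1=1$. Then
\begin{equation}\label{euler}
\frac1{1-v_k(1)}=a_1a_2\cdots a_k .
\end{equation}
The first values, rounded, are
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
a_1\cdots a_k&e&3.782&4.718&5.587\\
v_k(1)&0.632&0.736&0.788&0.821
\end{array}
\]

The lower bounds come from random constructions and are proved in the Appendix. The main work is the upper bound, proved in Section~\ref{S:proof}, which must treat an unbounded number of scales at once.

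\begin{remark}
The caps must be assumed small, since two hemispheres cover the sphere. Theorem~\ref{T:main} includes the case $r=R$, so the conclusion of \cite{HK} holds without antipodality and for every $N\to\infty$.
\end{remark}

\subsection{Notation and Definitions}

We write $x_+=\max\{x,0\}$, and $\|M\|$ is the operator norm of a matrix. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$. The \emph{width} of a cap of angular radius $\theta$ is
\[
s:=\frac{\tan\theta}{\sqrt d}.
\]
The direction of a standard Gaussian vector $(g_1,g')\in\R\times\R^{d-1}$ lies in $C(e_1,\theta)$ exactly when $\sqrt d\,g_1/|g'|\ge1/s$. Hence, uniformly over all caps,
\begin{equation}\label{capmeasure}
\sigma(C)=\Phi(-1/s)+o(1)\qquad(d\to\infty).
\end{equation}
The substitution $\sin t=x\sin\theta$ in $\int_0^\theta\sin^{d-2}t\,dt$ gives the crude bounds
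\begin{equation}\label{crude}
\frac{\sin^{d-1}\theta}{\pi d}\le\sigma(C(u,\theta))\le\sin^{d-1}\theta .
\end{equation}

For $\psi\in[0,\pi]$, the spherical averaging operator is
\[
P_\psi g(y):=\E\,g(y\cos\psi+w\sin\psi),\qquad y\in\Sp,
\]
where $w$ is uniform on the unit sphere of $y^\perp$. A \emph{$\psi$-pair} $(Y,Y')$ consists of a uniform point $Y$ and $Y'=Y\cos\psi+w\sin\psi$. Such a pair is exchangeable, so $P_\psi$ is self-adjoint and preserves integrals. Every Markov operator that commutes with $O(d)$ and moves points by an angle of at most $\psi_0$ is a mixture of the $P_\psi$ with $\psi\le\psi_0$.

Two elementary facts are used repeatedly. First, $\Psi$ is nondecreasing in $x$, nonincreasing in $\ell$, and $1$-Lipschitz in each variable. Second, if $g$ is convex and $X$ is a bounded symmetric random vector, then
\begin{equation}\label{mono}
a\longmapsto\E\,g(z+aX)\quad\text{is nondecreasing on }[0,\infty),
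\end{equation}
because this function is even and convex.

A measure on $\R^m$ is \emph{strongly log-concave} if its density is $e^{-|x|^2/2}$ times a log-concave function. By Pr\'ekopa's theorem \cite{Pre}, this property passes to marginals. By Caffarelli's contraction theorem \cite{Caf}, a strongly log-concave real random variable has the law of $T(Z)$ for a nondecreasing $1$-Lipschitz map $T$.

The following lemma takes the place of \v{S}id\'ak's inequality. It allows one-sided constraints, unequal thresholds and a convex weight.

\begin{lemma}\label{L:tilt}
For every $\varepsilon>0$ there is $t_0\ge2$ with the following property. Let $\mu$ be a compactly supported, strongly log-concave probability measure on $\R^m$ with mean zero, and let $h:\R^m\to\R$ be convex. If $K=\bigcap_{i=1}^n\{x:\langle x,u_i\rangle\le t_i\}$, where $|u_i|=1$ and $t_i\ge t_0$, then
\[
\int_Ke^{-h}\,d\mu\ge\exp\Big(-(1+\varepsilon)\sum_{i=1}^n\Phi(-t_i)-\int h\,d\mu\Big).
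\]
\end{lemma}

The idea of handling one-sided constraints by exponential tilts that restore a zero mean is taken from Mulgund \cite{Mul1}, who combines it with a centered product inequality of Milman, Nakamura and Tsuji. Here the tilts are chosen one constraint at a time, and no product inequality is needed.

\subsection{Proof Outline}

A small cap has two natural lengths. Most of its measure lies within a few widths $s$ of its boundary, so a random displacement much shorter than $s$ rarely changes whether a point belongs to the cap. After a random displacement much longer than $s$, membership is a rare event, and the indicator of the cap may be replaced by a convex function with nearly the same integral. The second length is the size $s\sqrt d$. It limits how far we may displace a point while continuing to use this convex function.

We process the caps from the smallest to the largest, averaging over displacements of increasing length. At each stage, the caps already processed are represented by a weight $e^{-h}$ with $h$ convex. Lemma~\ref{L:tilt} allows the next caps to be absorbed into $h$. The curvature of the sphere forces us to dilate the argument of $h$ slightly at each stage, and these dilations are harmless as long as the largest width is much less than the smallest size. The outcome is that all caps in such a range act as a single round.

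\begin{proposition}\label{P:band}
For every $\varepsilon\in(0,1)$ there are $B\ge4$, $\delta_0>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $0<r\le R\le\delta_0\sqrt d\,\min\{1,r\}$. Let $K$ be the set left uncovered by finitely many caps with sizes in $[r,R]$ and total measure $\lambda$. Then there are a mixture $Q$ of operators $P_\psi$ with $\psi\le2BR/\sqrt d$, and a continuous function $h\ge0$, such that
\[
\int h\,d\sigma\le(1+\varepsilon)\lambda
\qquad\text{and}\qquad
\int\big(e^{-h}-Q\one_K\big)_+\,d\sigma\le5\varepsilon\lambda .
\]
\end{proposition}

Caps much larger than $R$ are almost unaffected by $Q$. Jensen's inequality on the set that they leave uncovered therefore produces one step of the recursion in \eqref{vk}. A range of sizes with $R/r=o(d^{k/2})$ splits into $k$ ranges to which the proposition applies.

\section{Discussion}

\paragraph{On the Threshold $R/r=o(\sqrt d)$:}
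The threshold has a simple geometric meaning. A small cap can be aimed at the holes between large caps once its size is comparable to their width, that is, once $r\lesssim R/\sqrt d$. Our upper bound shows that no special arrangement of the large caps, and no use of intermediate sizes, makes this profitable any earlier. The restriction $\ln N=o(\sqrt d)$ in \cite{HK} has a different origin: it comes from the radial fluctuations of a Gaussian vector in $\R^d$. We avoid it by applying Lemma~\ref{L:tilt} only to marginals of bounded dimension.

The upper bound is uniform over arbitrarily small caps (Proposition~\ref{P:upper}). It therefore also applies in the Erd\H{o}s--Few--Rogers regime, in which the radii tend to zero before the dimension tends to infinity.

\paragraph{On the Critical Ratios:}
We do not determine the limit when $R/r\sim c\,d^{k/2}$ for a constant $c>0$. Theorem~\ref{T:main} places all limit points in $[v_k(\lambda),v_{k+1}(\lambda)]$. For $k=1$, the proof of Theorem~\ref{T:iff} shows that they exceed $v_1(\lambda)$, however small $c$ is. For $k\ge2$ that proof does not apply, because making room for an extra round makes the other rounds less efficient.

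\begin{question}
Let $k\ge2$, $R=o(\sqrt d)$ and $R/r\sim c\,d^{k/2}$. Does $V_d(1;r,R)$ still tend to $v_k(1)$ when $c$ is a sufficiently small constant?
\end{question}

\section{Proofs of the Upper Bounds}\label{S:proof}

We need three further lemmas. They are proved, together with Lemma~\ref{L:tilt}, in Subsection~\ref{S:lemmas}. The first transfers Lemma~\ref{L:tilt} to the sphere.

\begin{lemma}\label{L:sphere}
For every $\varepsilon\in(0,1)$ there is $q_+\in(0,1/2)$ such that, for every $q_-\in(0,q_+]$, there are $A\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, let $w$ be uniform on $\mathbb S^{n-1}$, and let $h:\R^n\to[0,\infty)$ be convex. If finitely many caps $C_i\subset\mathbb S^{n-1}$ have measures in $[q_-,q_+]$ and total measure $\Lambda$, then
\[
\E\Big[e^{-h(w)};\ w\notin\bigcup_iC_i\Big]\ge\exp\Big(-\Lambda-\E\,h\big((1+A/n)w\big)\Big)-\varepsilon\Lambda .
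\]
\end{lemma}

The second describes a single cap $C=C(u,\theta)$ of width $s$. For $y\in\R^d$, set
\[
\xi(y):=\frac1{s^2}\Big(\frac{\langle y,u\rangle}{\cos\theta}-1\Big),\qquad f_C(y):=\xi(y)_+ .
\]
Then $C=\Sp\cap\{\xi\ge0\}$, and $f_C$ is convex on $\R^d$.

\begin{lemma}\label{L:cap}
For all $\varepsilon,q_+\in(0,1)$ there is $G\ge2$ such that, for every $B\ge G$, there are $q_-\in(0,q_+]$, $\delta_1\in(0,1)$ and $d_1$ with the following property. If $d\ge d_1$ and $C\subset\Sp$ is a cap of width $s\le\delta_1$, then:
\begin{enumerate}
\item[(a)] For $\psi\le2s/G$, a $\psi$-pair satisfies $\Pr(\one_C(Y)\ne\one_C(Y'))\le\varepsilon\sigma(C)$.
\item[(b)] For $Gs\le\psi\le Bs$, let $q_C:=P_\psi\one_C$ and
\[
\Gamma_C:=\{y\in\Sp:\ q_-\le q_C(y)\le q_+,\ \ q_C(y)\le(1+\varepsilon)P_\psi f_C(y)\}.
\]
Then $\int_{\Sp\setminus\Gamma_C}q_C\,d\sigma\le\varepsilon\sigma(C)$.
\item[(c)] For $1\le a\le1+\delta_1s^2$, we have $\int f_C(ay)\,d\sigma(y)\le(1+\varepsilon)\sigma(C)$.
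\end{enumerate}
\end{lemma}

The third dominates spherical averaging by an operation that preserves convexity on $\R^d$.

\begin{lemma}\label{L:matrix}
Let $d\ge3$, $0<\psi\le1$, $c\ge1$ and $\tilde c=cd/(d-1)$. There is a random $d\times d$ matrix $M$ with $\|M\|^2\le1+(\tilde c^2-1)\psi^2$ such that, for every convex $g:\R^d\to\R$ and every $y\in\Sp$,
\begin{equation}\label{dom}
P_\psi g(y)\le\E\,g(y\cos\psi+c\,w\sin\psi)\le\E\,g(My).
\end{equation}
Moreover, every matrix $M'$ with $\|M'\|\le a$ satisfies
\begin{equation}\label{contr}
\int g(M'y)\,d\sigma(y)\le\int g(ay)\,d\sigma(y).
\end{equation}
\end{lemma}

\subsection{Proof of Proposition~\ref{P:band}}

The constants are chosen in the following order. Take $q_+$ from Lemma~\ref{L:sphere} and $G$ from Lemma~\ref{L:cap}, and put $B=G^{2/\varepsilon}$. Then take $q_-$ and $\delta_1$ from Lemma~\ref{L:cap}, and $A$ from Lemma~\ref{L:sphere}. Finally, choose $\delta_0\le\delta_1$ with $12AB^2\delta_0^2\le\delta_1$. All of these depend only on $\varepsilon$, and $d$ is assumed large in terms of them.

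\paragraph{Separating the scales.}
For $\alpha\in[0,1)$, let $\psi_j=B^{j+\alpha}$, $j\in\mathbb Z$. A cap of width $s$ has \emph{class} $j$ if
\[
G\psi_{j-1}\le s\le\psi_j/G .
\]
If $\alpha$ is uniformly distributed, a given cap has no class with probability $2\ln G/\ln B=\varepsilon$. Fix $\alpha$ so that the caps without a class have total measure at most $\varepsilon\lambda$. We may assume that some cap has a class, since otherwise $Q=I$ and $h=0$ will do. Shift the indices so that all classes lie in $\{1,\dots,J\}$ and class $J$ is nonempty. Then
\begin{equation}\label{psiJ}
\psi_J\le BR/\sqrt d\le B\delta_0\min\{1,r\}\le1 .
\end{equation}
Let $\mathcal C_j$ be the family of caps of class $j$, let $\ell_j$ be its total measure, and let $K_j$ be the set that it leaves uncovered. Put $U_j=K_1\cap\dots\cap K_j$ and $Q_j=P_{\psi_j}\cdots P_{\psi_1}$, with $U_0=\Sp$ and $Q_0=I$. The operator $Q_j$ is a mixture of the $P_\psi$ with $\psi\le\psi_1+\dots+\psi_j\le2\psi_j$.

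Let $M_1,\dots,M_J$ be independent matrices given by Lemma~\ref{L:matrix}, with $\psi=\psi_j$ and $c=1+A/(d-1)$. Define nonnegative convex functions on $\R^d$ by
\[
h_0=0,\qquad h_j(y)=\E\Big[h_{j-1}(M_jy)+\sum_{C\in\mathcal C_j}f_C(M_jy)\Big].
\]
We show that $Q=Q_J$ and $h=h_J$ have the required properties.

\paragraph{Absorbing one class.}
Let $\Delta_j=\int(e^{-h_j}-Q_j\one_{U_j})_+\,d\sigma$, so that $\Delta_0=0$. We claim that
\begin{equation}\label{step}
\Delta_j\le\Delta_{j-1}+4\varepsilon\ell_j .
\end{equation}
Every cap of class $j$ satisfies $2\psi_{j-1}\le2s/G$. By Lemma~\ref{L:cap}(a) and the union bound, the functions $Q_{j-1}(\one_{K_j}\one_{U_{j-1}})$ and $\one_{K_j}Q_{j-1}\one_{U_{j-1}}$ differ by at most $\varepsilon\ell_j$ in $L^1(\sigma)$. Hence
\[
\int\big(\one_{K_j}e^{-h_{j-1}}-Q_{j-1}\one_{U_j}\big)_+\,d\sigma\le\Delta_{j-1}+\varepsilon\ell_j .
\]
Write $\psi=\psi_j$. Since $(P_\psi g)_+\le P_\psi(g_+)$, it follows that
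\begin{equation}\label{step1}
\int\big(P_\psi(\one_{K_j}e^{-h_{j-1}})-Q_j\one_{U_j}\big)_+\,d\sigma\le\Delta_{j-1}+\varepsilon\ell_j .
\end{equation}

Every cap of class $j$ also satisfies $Gs\le\psi\le Bs$. In the notation of Lemma~\ref{L:cap}(b), put
\[
\Lambda=\sum_{C\in\mathcal C_j}q_C\one_{\Gamma_C},\qquad
\Lambda'=\sum_{C\in\mathcal C_j}q_C(1-\one_{\Gamma_C}).
\]
Then $\int\Lambda\,d\sigma\le\ell_j$ and $\int\Lambda'\,d\sigma\le\varepsilon\ell_j$. Fix $y\in\Sp$. If $y\in\Gamma_C$, the unit vectors $w\in y^\perp$ with $y\cos\psi+w\sin\psi\in C$ form a cap of measure $q_C(y)\in[q_-,q_+]$. Apply Lemma~\ref{L:sphere}, with $n=d-1$, to these caps and to the convex function $w\mapsto h_{j-1}(y\cos\psi+w\sin\psi)$ on $y^\perp$. Treating the other caps of class $j$ by the union bound, we get
\[
P_\psi(\one_{K_j}e^{-h_{j-1}})(y)\ge
\exp\big(-\Lambda(y)-\E\,h_{j-1}(y\cos\psi+c\,w\sin\psi)\big)-\varepsilon\Lambda(y)-\Lambda'(y).
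\]
The definition of $\Gamma_C$ gives $(1-\varepsilon)\Lambda\le\sum_{C\in\mathcal C_j}P_\psi f_C$. By \eqref{dom}, the exponential above is therefore at least $\exp(-h_j(y)-\varepsilon\Lambda(y))$. Thus
\[
P_\psi(\one_{K_j}e^{-h_{j-1}})\ge e^{-h_j}-2\varepsilon\Lambda-\Lambda' .
\]
The last two terms have total integral at most $3\varepsilon\ell_j$. Together with \eqref{step1}, this proves \eqref{step}. Summing over $j$ and restoring the caps without a class, we obtain $\int(e^{-h}-Q\one_K)_+\,d\sigma\le5\varepsilon\lambda$. The number of classes does not enter this bound.

\paragraph{The integral of $h$.}
Unwinding the recursion gives
\[
h(y)=\sum_{j=1}^J\sum_{C\in\mathcal C_j}\E\,f_C(M_jM_{j+1}\cdots M_Jy).
\]
For large $d$ we have $\tilde c^2-1\le6A/d$, so $\|M_j\|\le\exp(3A\psi_j^2/d)$. Since $\sum_j\psi_j^2\le2\psi_J^2$, every product above has norm at most $a:=\exp(6A\psi_J^2/d)$.

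Every cap in the family has width $s\in[r/\sqrt d,\delta_0]$. By \eqref{psiJ}, we have $\psi_J^2/d\le B^2\delta_0^2s^2$. This is the only place where the bound on $R/r$ is used. It follows that
\[
a\le\exp(6AB^2\delta_0^2s^2)\le\exp(\delta_1s^2/2)\le1+\delta_1s^2 .
\]
Now \eqref{contr} and Lemma~\ref{L:cap}(c) give $\int h\,d\sigma\le(1+\varepsilon)\lambda$. \qed

\subsection{From One Round to $k$ Rounds}

Theorem~\ref{T:main}(a) is an immediate consequence of the following uniform statement.

\begin{proposition}\label{P:upper}
For all $\lambda,\eta>0$ and every integer $k\ge1$ there are $\delta>0$ and $d_2$ such that $V_d(\lambda;r,R)\le v_k(\lambda)+\eta$ whenever $d\ge d_2$, $R\le\delta\sqrt d$ and $R/r\le(\delta\sqrt d)^k$.
\end{proposition}

\begin{proof}
Choose $\varepsilon\in(0,1)$ with $(7k+1)\varepsilon\lambda\le\eta$, and keep the constants of the preceding proof. Put $T=GB$, $m=\lceil1/\varepsilon\rceil$, $\delta=\delta_0T^{-m}$ and $L=\delta\sqrt d$. For large $d$ we have $L\ge T^m$, so the intervals
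\[
\big(rL^bT^i,\ rL^bT^{i+1}\big],\qquad1\le b\le k-1,\quad0\le i\le m-1,
\]
are disjoint. Given an admissible family, we can therefore fix $i$ so that the caps with sizes in the corresponding $k-1$ intervals have total measure at most $\varepsilon\lambda$. Discard these caps.

The remaining caps form $k$ groups, some possibly empty. Sizes within a group differ by a factor of at most $LT^m=\delta_0\sqrt d$, and sizes in different groups differ by a factor of at least $T$. Number the groups from the largest caps to the smallest. Let $\lambda_b$ be the total measure of group $b$, let $K^{(b)}$ be the set that it leaves uncovered, and put $U^{(b)}=K^{(1)}\cap\dots\cap K^{(b)}$ and $U^{(0)}=\Sp$.

Suppose that group $b$ is nonempty and has largest size $R_b$. Let $Q$ and $h$ be given by Proposition~\ref{P:band} for this group. Let $Y$ be uniform, and let $Y'$ be obtained from $Y$ by one step of $Q$. A cap in an earlier group has width $s\ge GBR_b/\sqrt d$, so the step has length at most $2s/G$. By Lemma~\ref{L:cap}(a), Proposition~\ref{P:band} and Jensen's inequality,
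\begin{align*}
\sigma(U^{(b)})=\Pr\big(Y'\in U^{(b-1)}\cap K^{(b)}\big)
&\ge\int_{U^{(b-1)}}Q\one_{K^{(b)}}\,d\sigma-\varepsilon\lambda\\
&\ge\int_{U^{(b-1)}}e^{-h}\,d\sigma-6\varepsilon\lambda\\
&\ge\Psi\big(\sigma(U^{(b-1)}),(1+\varepsilon)\lambda_b\big)-6\varepsilon\lambda\\
&\ge\Psi\big(\sigma(U^{(b-1)}),\lambda_b\big)-7\varepsilon\lambda .
\end{align*}
The resulting inequality is trivial for an empty group. Since $\Psi$ is nondecreasing and $1$-Lipschitz in its first variable, iteration gives $\sigma(U^{(k)})\ge1-v_k(\lambda)-7k\varepsilon\lambda$. The discarded caps cover at most a further $\varepsilon\lambda$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:N}]
Fix $\eta>0$, and take $\delta$ from Proposition~\ref{P:upper}. The caps of measure less than $\eta/N$ together cover at most $\eta$. By \eqref{crude}, each of the others has size at least $(\eta/N)^{1/(d-1)}$. For large $d$ this is at least $r:=c\,d^{-(k-1)/2}$, where $c>0$ is a constant. Put $\delta'=\min\{\delta,c\delta^k\}$. If $p<\Phi(-1/\delta')$, then by \eqref{capmeasure} every cap of measure at most $p$ has size at most $R:=\delta'\sqrt d$ for large $d$. Proposition~\ref{P:upper} applies to $[r,R]$ and gives $\limsup_dW_d(\lambda;N,p)\le v_k(\lambda)+2\eta$.
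\end{proof}

\subsection{Proofs of the Technical Lemmas}\label{S:lemmas}

\begin{proof}[Proof of Lemma~\ref{L:tilt}]
We first show that, if $t_0$ is large, every bounded, strongly log-concave real variable $X$ with mean zero satisfies
\begin{equation}\label{oned}
\E[e^{\kappa X};X\le t]\ge e^{-(1+\varepsilon)\Phi(-t)}\qquad\text{for all }\kappa\in\R,\ t\ge t_0 .
\end{equation}
Let $q=\Pr(X>t)$. If $q=0$, this follows from Jensen's inequality, so assume $q>0$. The error terms below refer to $t\to\infty$ and are uniform in $X$.

Write $X=T(Z)$ with $T$ nondecreasing and $1$-Lipschitz, and let $q=\Phi(-a)$. Then $T(a)=t$ and $T(z)\ge t-(a-z)_+$ for all $z$. Taking expectations gives
\[
t\le\E(a-Z)_+=a+\E(Z-a)_+ .
\]
As $t\ge2$, this forces $a\ge0$. Using $\E(Z-a)_+\le\varphi(a)$, we get first $a\ge t-1$ and then $a\ge t-\varphi(t-1)=t-o(1/t)$. Hence $q\le(1+o(1))\Phi(-t)$.

Let $f$ be the upper semicontinuous density of $X$, and let $x_0$ be its mode. The function $\ln f(x)+(x-x_0)^2/2$ is concave and has the same one-sided derivatives at $x_0$ as $\ln f$. It therefore increases up to $x_0$ and decreases afterwards. In particular, conditionally on $X\le x_0$, the variable $x_0-X$ is stochastically dominated by $|Z|$, so $x_0=\E(x_0-X)\le\E|Z|<1$. It follows that $f\ge f(2)$ on $[1,2]$ and that $f(x)\le f(2)e^{-(x-2)^2/2}$ for $x\ge2$. With $S:=\E[X^2;0<X\le t]\ge f(2)>0$, we obtain
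\[
\E[X^2;X>t]\le S\int_t^\infty x^2e^{-(x-2)^2/2}\,dx=o(1)\,S .
\]
Now use $e^{\kappa x}\ge1+\kappa x+\frac12\kappa_+^2x_+^2$, the condition $\E X=0$ and the Cauchy--Schwarz inequality:
\begin{align*}
\E[e^{\kappa X};X\le t]&\ge1-q-\kappa\,\E[X;X>t]+\tfrac12\kappa_+^2S\\
&\ge1-q-\frac{\E[X;X>t]^2}{2S}\ \ge\ 1-q-\frac{q\,\E[X^2;X>t]}{2S}.
\end{align*}
The right-hand side is at least $1-(1+o(1))\Phi(-t)$, which proves \eqref{oned}.

We now remove the constraints one at a time. Let $K_j=\bigcap_{i>j}\{\langle x,u_i\rangle\le t_i\}$, so that $K_0=K$ and $K_n=\R^m$. Start with $z_0=0$. Given $z_{j-1}\in\R^m$, let
\[
d\nu=\one_{K_j}e^{-h(x)+\langle z_{j-1},x\rangle}\,d\mu .
\]
The origin is interior to the support of $\nu$, so $\kappa\mapsto\int e^{\kappa\langle x,u_j\rangle}\,d\nu$ attains its minimum at some $\kappa_j$. Under the probability measure proportional to $e^{\kappa_j\langle x,u_j\rangle}\nu$, the variable $\langle x,u_j\rangle$ has mean zero and is strongly log-concave. Applying \eqref{oned} with $\kappa=-\kappa_j$, and setting $z_j=z_{j-1}+\kappa_ju_j$, we get
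\[
\int_{K_{j-1}}e^{-h+\langle z_{j-1},x\rangle}\,d\mu\ge e^{-(1+\varepsilon)\Phi(-t_j)}\int_{K_j}e^{-h+\langle z_j,x\rangle}\,d\mu .
\]
Finally, $\int e^{-h+\langle z_n,x\rangle}\,d\mu\ge\exp(-\int h\,d\mu)$ by Jensen's inequality, because $\mu$ has mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sphere}]
Take $t_0$ from Lemma~\ref{L:tilt} for $\varepsilon/6$, and put
\[
q_+=\tfrac12\Phi(-t_0),\qquad m=\Big\lceil\frac1{\varepsilon q_-}\Big\rceil,\qquad A=\frac{4m}{\varepsilon q_-}.
\]
Let $n\ge A$, $c=1+A/n$ and $H=\E\,h(cw)$. For the empty family the claim follows from Jensen's inequality and \eqref{mono}, and for $\Lambda\ge1/\varepsilon$ it is trivial. So assume $q_-\le\Lambda<1/\varepsilon$. There are then at most $m$ caps, and their centers $u_i$ lie in a subspace $F$ of dimension $m$.

Write $w=x+\sqrt{1-|x|^2}\,\omega$, where $x\in F$, and $\omega$ is independent of $x$ and uniform on the unit sphere of $F^\perp$. Let $\Omega=\{|x|^2\le A/(2n)\}$ and $\beta=\Pr(\Omega)$. Since $\E|x|^2=m/n$, Markov's inequality gives $1-\beta\le2m/A\le\varepsilon\Lambda/2$.

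The function $\tilde h(x)=\E_\omega h(x+\omega)$ is convex on $F$, and $\E[h(w)\mid x]\le\tilde h(x)$ by \eqref{mono}. Jensen's inequality therefore gives
\begin{equation}\label{cond}
\E[e^{-h(w)}\mid x]\ge e^{-\tilde h(x)} .
\end{equation}
On $\Omega$ we have $c\sqrt{1-|x|^2}\ge1$. Apply \eqref{mono} to $\omega$, and then to $x$ conditionally on $|x|$ and $\omega$. Since $h\ge0$, this yields
\begin{equation}\label{meanh}
\E[\tilde h(x);\Omega]\le\E\big[h\big(x+c\sqrt{1-|x|^2}\,\omega\big);\Omega\big]\le\E[h(cw);\Omega]\le H .
\end{equation}

Put $n'=n-m-2$. The density of $X=\sqrt{n'}\,x$ is proportional to $(1-|X|^2/n')^{n'/2}$, which is strongly log-concave. So the law of $X$ conditioned on $\Omega$ satisfies the hypotheses of Lemma~\ref{L:tilt}. The cap $C_i$ has the form $\{\langle X,u_i\rangle\ge t_i\}$; denote its measure by $q_i$. The distribution function of $\langle X,u_i\rangle$ converges uniformly to $\Phi$ as $n\to\infty$, and $q_i\ge q_-$. Hence $\Phi(-t_i)\le(1+\varepsilon/6)q_i$ for $n\ge n_0$, and in particular $t_i\ge t_0$. By \eqref{cond}, Lemma~\ref{L:tilt} and \eqref{meanh},
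\[
\E\Big[e^{-h(w)};\ w\notin\bigcup_iC_i\Big]\ge\beta\exp\big(-(1+\varepsilon/2)\Lambda-H/\beta\big)\ge\Psi(\beta,\Lambda+H)-\varepsilon\Lambda/2 .
\]
It remains to note that $\Psi(\beta,\Lambda+H)\ge e^{-\Lambda-H}-(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:cap}]
Put $\chi(x)=1-(2x+s^2x^2)/d$. For $y\in\Sp$, a direct computation gives
\[
1-\langle y,u\rangle^2=\chi(\xi(y))\sin^2\theta .
\]
Consequently, for uniform $Y$, the density of $\xi(Y)$ is proportional to $\chi_+^{(d-3)/2}$. Also, for $y'=y\cos\psi+w\sin\psi$,
\begin{equation}\label{xi}
\xi(y')=\xi(y)\cos\psi-\frac{1-\cos\psi}{s^2}+\frac{\sin\psi}s\sqrt{\chi(\xi(y))}\,\sqrt d\,\zeta,
\end{equation}
where $\zeta$ is distributed as one coordinate of a uniform point of $\mathbb S^{d-2}$.

Consider any sequence along which $d\to\infty$, $s\to0$ and $\psi/s\to\tau\in[0,\infty)$. Then $\chi(x)_+^{(d-3)/2}\to e^{-x}$ locally uniformly, and this function is at most $e^{-x/2}$ for $x\ge0$ and $d\ge6$. Moreover, $\sqrt d\,\zeta$ converges in law to $Z$, with bounded second moments. We conclude the following.
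\begin{enumerate}
\item[(i)] The density of $\xi(Y)$, divided by $\sigma(C)$, tends to $e^{-x}$ locally uniformly, and is eventually at most $2e^{-x/2}$ on $[0,\infty)$.
\item[(ii)] If $\xi(y)\to x\in\R$, then $\xi(y')$ converges in law to $x-\tau^2/2+\tau Z$, with bounded second moments.
\item[(iii)] For a $\psi$-pair conditioned on $Y\in C$, the variable $\xi(Y')$ converges in law to $\mathcal E-\tau^2/2+\tau Z$, where $\mathcal E$ is a standard exponential variable independent of $Z$.
\end{enumerate}
In (a) and (b) the ratio $\psi/s$ lies in a compact interval. By passing to subsequences, it suffices to verify each claim in the limit, with a strict margin.

(a) By exchangeability, the probability divided by $\sigma(C)$ equals $2\Pr(\xi(Y')<0\mid Y\in C)$. Its limit is $2\Pr(\mathcal E-\tau^2/2+\tau Z<0)$. If $G$ is large, this is at most $\varepsilon/2$ for all $\tau\le2/G$.

(b) Choose $D$ with $\Pr(|Z|+\mathcal E>D)\le\varepsilon/2$. Recall that $\E(Z-\beta)_+\sim\Phi(-\beta)/\beta$ as $\beta\to\infty$. We may therefore take $G$ so large that
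\[
\Phi(-\beta)\le q_+/2\qquad\text{and}\qquad\Phi(-\beta)\le(1+\varepsilon/2)\,\tau\,\E(Z-\beta)_+
\]
whenever $\tau\ge G$ and $|\beta-\tau|\le D$. Put $q_-=\Phi(-B-D)/2$.

Write $\tau=\psi/s$ and $\beta(y)=\tau/2-\xi(y)/\tau$, and let $\Gamma'=\{y:|\beta(y)-\tau|\le D\}$. On $\Gamma'$ the function $\xi$ is bounded in terms of $B$ and $D$. By (ii), uniformly on $\Gamma'$,
\[
q_C=\Phi(-\beta)+o(1),\qquad P_\psi f_C=\tau\,\E(Z-\beta)_++o(1).
\]
Since $\Phi(-\beta)\ge2q_-$ there, we have $\Gamma'\subset\Gamma_C$ eventually. By exchangeability,
\[
\int_{\Sp\setminus\Gamma'}q_C\,d\sigma=\sigma(C)\Pr(Y'\notin\Gamma'\mid Y\in C).
\]
By (iii), the conditional probability tends to $\Pr(|Z+\mathcal E/\tau|>D)\le\varepsilon/2$.

(c) We have $f_C(ay)=(a\xi(y)+(a-1)/s^2)_+\le(a\xi(y)+\delta_1)_+$. As $\delta_1\to0$ and $d\to\infty$, the integral of the right-hand side, divided by $\sigma(C)$, tends to $\int_0^\infty xe^{-x}\,dx=1$, by (i) and dominated convergence.
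\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:matrix}]
Let $S_0$ be block diagonal, with $\lfloor d/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and one zero entry if $d$ is odd. Let $S=OS_0O^{\mathsf T}$, where $O$ is Haar distributed on $O(d)$, and set
\[
M=(\cos\psi)I+\tilde c\,(\sin\psi)S .
\]
Since $Sx\perp x$ and $|Sx|\le|x|$ for every $x$, the bound on $\|M\|$ follows.

Fix $y\in\Sp$. The law of $Sy$ is invariant under the stabilizer of $y$, so $Sy$ is distributed as $|Sy|\,w$ with independent factors. Moreover, $\E|Sy|\ge\E|Sy|^2\ge(d-1)/d$. Jensen's inequality gives
\[
\E\,g(My)\ge\E\,g\big(y\cos\psi+\tilde c\,(\E|Sy|)\,w\sin\psi\big).
\]
As $\tilde c\,\E|Sy|\ge c\ge1$, both inequalities in \eqref{dom} follow from \eqref{mono}.

By the singular value decomposition, a matrix of norm at most $a$ is a convex combination of matrices $aO$ with $O\in O(d)$. Convexity of $g$ and invariance of $\sigma$ give \eqref{contr}.
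\end{proof}

\appendix
\section{Appendix}

\subsection{Lower Bounds}

Let $\mathcal A_\theta g(y)$ be the average of $g$ over $C(y,\theta)$. The operator $\mathcal A_\theta$ is a mixture of the $P_\psi$ with $\psi\le\theta$. If a cap of angular radius $\theta$ and measure $p$ has a random center with density $g$, then it contains a given point $y$ with probability $p\,\mathcal A_\theta g(y)$.

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
Let $\lambda_1,\dots,\lambda_k$ be optimal in \eqref{vk}. Let $R=\rho_1\ge\dots\ge\rho_k$ be a geometric progression, ending at $r$ if $k\ge2$. By hypothesis, $\rho_b=o(\rho_{b-1}/\sqrt d)$ for $2\le b\le k$. In round $b$ we use caps of size $\rho_b$. Denote their angular radius by $\theta$ and their measure by $p$, so that $\theta\le\rho_b$ and $p\to0$.

Let $U$ be the set left uncovered by the earlier rounds. We may assume that $x=\sigma(U)>0$. Put $g=\mathcal A_\theta\one_U$. Every earlier cap has width $s\to0$ with $\theta/s\to0$, so Lemma~\ref{L:cap}(a) and the union bound give $\int_U(1-g)\,d\sigma=o(1)$.

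Choose $\lfloor\lambda_b/p\rfloor$ centers independently and uniformly in $U$. The new caps have total measure $\ell=\lambda_b-o(1)$. Since $0\le g\le1$, convexity of the exponential shows that the expected measure left uncovered is at most
\[
\int_Ue^{-\ell g/x}\,d\sigma\le\int_U\big(ge^{-\ell/x}+1-g\big)\,d\sigma\le\Psi(x,\lambda_b)+o(1).
\]
Fix a realization that does at least this well, and proceed to the next round. After $k$ rounds, the uncovered measure is at most $1-v_k(\lambda)+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{T:N}]
Fix $p$. If $k=1$, take $N$ independent uniform caps of measure $\lambda/N$. On average they cover $1-(1-\lambda/N)^N\to v_1(\lambda)$.

If $k\ge2$, put $\omega=d^{-(k-2)/2}N^{1/d}\to\infty$, $r=4N^{-1/d}\to0$ and $R=\sqrt{d/\omega}$. Then $R=o(\sqrt d)$ and $R/r=\frac14\sqrt\omega\,d^{(k-1)/2}$. For large $d$, by \eqref{capmeasure} and \eqref{crude}, every cap with size in $[r,R]$ has measure at most $p$ and at least $(r/2)^{d-1}/(\pi d)\ge\lambda/N$. A family of such caps with total measure at most $\lambda$ has at most $N$ members. Hence $W_d(\lambda;N,p)\ge V_d(\lambda;r,R)$, and Theorem~\ref{T:main}(b) applies.
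\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:iff}]
Sufficiency is Theorem~\ref{T:main} with $k=1$. For necessity, pass to a subsequence along which $R/r\ge c\sqrt d$ for some $c>0$. We use large caps of size $R$, width $s=R/\sqrt d$ and measure $p$, together with small caps of size $s/c\in[r,R]$ and angular radius $\theta\le s/c$. Put $x=e^{-\lambda/2}$.

By statement (ii) in the proof of Lemma~\ref{L:cap}, there is $D=D(c,\lambda)>0$ with the following property. For large $d$, every large cap $C$ satisfies $P_\psi\one_C\ge1-x/4$ on its ring $\{D\le\xi\le D+1\}$, for all $\psi\le s/c$. By statement (i), this ring has measure $(a+o(1))p$, where $a=e^{-D}-e^{-D-1}$.

Place $\lfloor\lambda/(2p)\rfloor$ large caps independently and uniformly. Let $U$ be the uncovered set, and let $\Sigma$ be the union of their rings. Then $\E\sigma(U)\to x$ and $\E\sigma(\Sigma)\to\beta:=1-e^{-a\lambda/2}$. Moving one cap changes either measure by at most $p$, so both variances are $O(p)$ by the Efron--Stein inequality. We may thus fix realizations with $\sigma(U)\to x$ and $\sigma(\Sigma)\to\beta$.

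Let $g=\mathcal A_\theta\one_U-\sigma(U)$. Then $|g|\le1$ and $\int g\,d\sigma=0$. Since $\mathcal A_\theta\one_U\le x/4$ on $\Sigma$, self-adjointness gives, for large $d$,
\[
\int_U\mathcal A_\theta g\,d\sigma=\int g^2\,d\sigma\ge\eta:=\beta x^2/4 .
\]
Put $t=\min\{1,\eta/\lambda\}$. Add independent small caps whose centers have density $1+tg$, with total measure $\ell\le\lambda/2$ and $\ell\to\lambda/2$. We have $\ell t\le\eta/2$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the expected uncovered measure is at most
\[
e^{-\ell}\int_Ue^{-\ell t\mathcal A_\theta g}\,d\sigma\le e^{-\ell}\big(\sigma(U)-\ell t\eta+\ell^2t^2\big)\le e^{-\ell}\big(\sigma(U)-\ell t\eta/2\big).
\]
The right-hand side tends to $e^{-\lambda}-x\lambda t\eta/4<e^{-\lambda}$.
\end{proof}

\subsection{The Constants $v_k(\lambda)$}\label{A:const}

Solving the recursion in \eqref{vk} for $\lambda_b$, we see that $1-v_k(\lambda)$ is the least value of $x_k$ over all sequences $1=x_0\ge\dots\ge x_k>0$ whose \emph{cost}
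\[
\sum_{b=1}^kx_{b-1}\ln\frac{x_{b-1}}{x_b}
\]
is at most $\lambda$. Inserting a new term strictly between two consecutive terms strictly lowers the cost, and any unused cost can be spent on lowering $x_k$. It follows that $v_{k+1}(\lambda)>v_k(\lambda)$. It also follows that an optimal sequence is strictly decreasing, has cost exactly $\lambda$, and minimizes the cost for its value of $x_k$.

Put $a_b=x_{b-1}/x_b$. Differentiating the cost in $x_b$, for $1\le b<k$, gives $\ln a_{b+1}=a_b-1$. The cost then telescopes:
\[
\lambda=\ln a_1+\sum_{b=2}^k(x_{b-2}-x_{b-1})=\ln a_1+1-\frac1{a_1\cdots a_{k-1}} .
\]
The right-hand side increases strictly from $0$ to $\infty$ as $a_1$ runs over $[1,\infty)$, so this equation determines $a_1$. Since $1-v_k(\lambda)=1/(a_1\cdots a_k)$, the case $\lambda=1$ is \eqref{euler}.

Finally, the cost is always at least $1-x_k$. For fixed $x\in(0,1)$, the sequence $x_b=x^{b/k}$ has cost tending to $1-x$ as $k\to\infty$. Hence $v_k(\lambda)\to\min\{\lambda,1\}$.

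\end{document}
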